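# How Black Must an Image Be? The $d\log d$ Law for Superresolution by Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An object consisting of $k$ point sources, at independent uniform positions on the $d$-dimensional torus, is observed through its $m=(2f+1)^d$ Fourier coefficients of order at most $f$ in each variable. When is it the only nonnegative object with these data? In one dimension the answer is $m>2k$. In higher dimensions a parameter count asks for $d+1$ measurements per source, while the classical sum-of-squares argument needs exponentially many.

We show that the true order is $d\log d$. With probability tending to one as $d\to\infty$, uniformly in $f$, positivity succeeds with $Cd\log d$ measurements per source and fails with $(1-\epsilon)d\log d$. If $\log f=o(\log d)$, it already succeeds with $(1+\epsilon)d\log d$, so the transition is sharp. Up to absolute constants, the same law holds in every fixed dimension $d\ge2$ as $f\to\infty$.

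**Key Words and Phrases.** Superresolution. Positivity Constraints. Maximum Entropy. Trigonometric Moment Problem. Nonnegative Polynomials. Phase Transition.

## 1 Introduction

Donoho, Johnstone, Hoch and Stern [4] traced the superresolving power of Maximum Entropy (ME) to two things: the reconstruction is nonnegative, and the object is nearly black. Their Theorem 3 says how black it must be. In one dimension, the $m$ lowest Fourier coefficients determine any object with fewer than $m/2$ spikes among all nonnegative objects. Any method that fits the data and respects positivity then succeeds as the noise vanishes.

Images and NMR spectra have more than one dimension, and there the worst case is uninformative. The one-dimensional counterexample, placed on a line, defeats $(2f+1)^d$ measurements with $f+1$ sources. The natural question concerns typical objects. *How many randomly placed sources can positivity recover from diffraction-limited data?*

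Earlier work gives three kinds of answer.

(A) *Worst-case and separated objects.* Eftekhari, Bendory and Tang [6] recover every $k$-source planar object from $(2k+1)^2$ samples. Other results assume separation or Rayleigh regularity [2, 8, 11]. A random object of fixed density in a large field violates every fixed condition of that kind.

(B) *Generic objects.* Prony's method, MUSIC and their relatives use the kernel of a Toeplitz matrix of size $(f+1)^d$. They handle generic objects until that kernel disappears [7, 9]. This happens at $k\approx2^{-d}m$ for large $f$, and at $k\le(2/3)^dm$ for every $f$. To our knowledge, no guarantee for positivity has exceeded this count by more than a polynomial factor in $d$.

(C) *Random instruments.* For randomly oriented projections of objects on a grid, Donoho and Tanner [5] found the exact phase transition. A diffraction-limited instrument is not random, and its sources need not lie on a grid.

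We make three main points.

[I] Positivity recovers a random object with a constant multiple of $m/(d\log d)$ sources, whatever the cutoff. This is exponentially more than in (B).

[II] Positivity does not reach the parameter count $m/(d+1)$. In high dimension it fails beyond $(1+\epsilon)m/(d\log d)$ sources, again whatever the cutoff.

[III] When $\log f=o(\log d)$, the transition occurs at $(1+o(1))\,m/(d\log d)$.

Section 2 sets up the problem. Section 3 states and interprets the theorems. Section 4 summarizes and lists what is left open. Section 5 contains the proofs.

## 2 Superresolution in Several Dimensions

Put $n=2f+1$ and $m=n^d$, with $f\ge1$. The field of view is $X=(\mathbb R/n\mathbb Z)^d$, so a Nyquist cell has volume one. Let $H$ be the space of real trigonometric polynomials with frequencies $2\pi j/n$, $|j|_\infty\le f$, with the norm of $L^2(X)$. Observing a measure $\mu$ means observing $\mu(p)=\int p\,d\mu$ for all $p\in H$.

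**Definition.** *A finite set $S\subset X$ admits superresolution if the only signed measure that annihilates $H$ and is nonnegative off $S$ is zero.*

Equivalently, each nonnegative measure $\mu$ with support $S$ is the only nonnegative measure with its data. By weak compactness, every nonnegative reconstruction that fits the data to within $\Delta$ then converges weakly to $\mu$ as $\Delta\to0$. This is the grid-free form of the definition in [4].

The property passes to subsets of $S$. Write $\mathsf P(d,f,k)$ for the probability that $k$ independent uniform points have it. The following bounds are of a classical kind.

**Proposition 1.** *If $f\ge d$ and $k<(f-d+1)^d$, then $\mathsf P(d,f,k)=1$. If $k>m$, then $\mathsf P(d,f,k)=0$.*

## 3 The $d\log d$ Law

**Theorem 1.** *Fix $\epsilon>0$ and let $k\ge(1+\epsilon)m/(d\log d)$. Then $\mathsf P(d,f,k)\to0$ as $d\to\infty$, uniformly in $f$ and $k$. For each fixed $d\ge d_0(\epsilon)$ the same holds as $f\to\infty$. In both limits, with probability tending to one, the data are also reproduced by a nonnegative object with a strictly positive uniform background.*

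**Theorem 2.** *(1) There is an absolute constant $c>0$ with the following property. If $k\le cm/(d\log d)$, then $\mathsf P(d,f,k)\to1$ as $d\to\infty$, uniformly in $f$ and $k$. For each fixed $d\ge d_0$ the same holds as $f\to\infty$.*

*(2) Fix $\epsilon>0$. If $d\to\infty$, $\log f=o(\log d)$ and $k\le(1-\epsilon)m/(d\log d)$, then $\mathsf P(d,f,k)\to1$.*

Proposition 1 covers the finitely many small dimensions, after a change of constants.

**Corollary.** *There are absolute constants $c,C>0$ such that, for every $d\ge2$, as $f\to\infty$,*
$$\mathsf P(d,f,k)\to1\ \text{ if } k\le \frac{cm}{d\log d},\qquad \mathsf P(d,f,k)\to0\ \text{ if } k\ge \frac{Cm}{d\log d}.$$

### 3.1 Where the Logarithm Comes From

This subsection is heuristic. Let $K$ be the point-spread function and $\rho=k/m$. The linear reconstruction $\sum_sK(x-s)$ has peaks of height one, standing on sidelobe clutter of variance $\rho$.

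The clutter is correlated over a Euclidean ball of bounded radius, whose volume is roughly $d^{-d/2}$. One Nyquist cell therefore holds about $d^{d/2}$ nearly independent values. The largest is about $\sqrt{2\rho\log d^{d/2}}=\sqrt{\rho\, d\log d}$, and positivity fails when it reaches the height of a true peak.

Thus $d\log d$ is the factor $2\log(1/\varepsilon)$ of [4, Theorem 1], evaluated at $\varepsilon=d^{-d/2}$. In that paper the factor concerns noise suppression. Here it governs noiseless superresolution, with the object supplying its own noise.

### 3.2 Interpretation

[I] Once $k\ge(f+1)^d$, almost surely no nonzero sum of squared moduli of polynomials of degree at most $f$ in each $e^{2\pi ix_l/n}$ vanishes on $S$. Theorem 2 works far beyond this point. The abundance of nonnegative polynomials that are not sums of squares, known in other settings from [1], thus yields an exponential gain in recoverable density.

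[II] Theorem 1 concerns the data and so applies to every method that relies on nonnegativity alone. Minimizing the $l_1$ norm adds nothing, since the total mass is one of the observations.

[III] In high dimension, typical sources are many Rayleigh distances apart, and the limit is set by their accumulated sidelobes. Close clusters still occur in a large field, and Theorem 2(1) recovers them too.

## 4 Summary

For randomly placed sources, superresolution by positivity costs on the order of $d\log d$ low-pass measurements per source.

The constant in the sufficient condition is shown to be one only when $\log f=o(\log d)$. We expect it to be one for all $f$, but have not proved this. The theorems do not give the numerical threshold for $d=2$ or $3$. Nor do they provide an efficient algorithm or practical noise bounds.

## 5 Proofs

Several devices are borrowed. Certificates with random coefficients are familiar from [14]. Lemma 4 follows the treatment of random submatrices in [16]. The truncation in Section 5.2 is of the kind used for multiplicative chaos [3], and Section 5.5 localizes by bandlimited multipliers, as in classical sampling theory. The Marchenko–Pastur limit of [12] suggests Proposition 3, although we need uniform bounds that a limiting spectrum does not give.

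### 5.1 Preliminaries

**Lemma 1.** *Almost surely, the following holds for every subset $S'$ of the sample. If $f'\ge d$, $|S'|<(f'-d+1)^d$ and $z\notin S'$, then some nonnegative trigonometric polynomial of order $f'$ vanishes on $S'$ and is positive at $z$.*

**Proof.** Use the coordinates $e^{2\pi ix_l/n}$. Those of the sample are almost surely algebraically independent. After removing at most $d$ points of $S'$, the rest remain so over the field generated by the coordinates of $z$. These points and $z$ therefore impose independent conditions on polynomials of degree at most $f'-d$ in each variable. Choose one that vanishes at these points but not at $z$. Multiply it by one linear factor for each removed point, and take the squared modulus. ∎

Apply the lemma to $S$, and then to each $S\setminus\{s\}$. This gives the first part of Proposition 1. The second part is linear dependence.

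By monotonicity in $S$, we may pass between $k$ uniform points and a Poisson process of intensity $(1+o(1))k/m$.

**Conventions.** Until Section 5.5, assume $n\le d^6$ and let $d\to\infty$. Put $r=100$ and $\delta=\exp(-\log^2d)$.

- "poly" denotes a quantity at most $d^C$.
- *Negligible* means at most $\delta^c$.
- *Overwhelming probability* means failure probability at most $e^{-cd^2}$. This survives unions of $\exp(O(d\log d))$ events.

Let $\mathcal G$ be the grid of mesh $1/(20d)$ in $X$. By Bernstein's inequality, a trigonometric polynomial with frequencies in $[-2\pi,2\pi]^d$ is bounded by twice its maximum modulus on $\mathcal G$.

**The kernel.** The reproducing kernel of $H$ is
$$K(x)=\prod_lD(x_l),\qquad D(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}.$$
Write $K_x=K(\cdot-x)$. We have $K(0)=\int K=\int K^2=1$. Put
$$\omega(x)=\prod_l(1+c_0x_l^2)^{-1/2},\qquad |x_l|\le n/2,\qquad c_0=(16r^2)^{-2}.$$
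The elementary bounds on $D$ and its derivatives give, for $|\alpha|\le4r$,
$$|K|\le\omega,\quad |\partial^\alpha K|\le C\omega,\quad \omega(x+y)\ge\omega(x)^2\omega(y)^2,\quad e^{-|x|^2}\le\omega(x)\le1-c\min(1,|x|^2). \tag{1}$$
Also $\int\omega^p\le(C/\sqrt p)^d$ for $p\ge2$. Markov's inequality with $p=d/\log^2d$, and the usual Lebesgue constant, give
$$v:=\mathrm{vol}\{\omega>\delta^{12}\}\le d^{-d/2+o(d)},\qquad \|K\|_1\le(C\log d)^d. \tag{2}$$
For a unit vector $e$ and $j\le2r$ we have $\|\partial_e^jK\|\le C$, because a uniformly chosen frequency has independent, bounded, centered coordinates.

### 5.2 Proof of Theorem 1 for $n\le d^6$

**Proposition 2.** *Let $s_1,\dots,s_k$ be independent and uniform, with $\rho=k/m\sim(1+\epsilon)/(d\log d)$. With overwhelming probability,*
$$\sum_ip(s_i)\ge d^{-2}\int p\qquad\text{for all nonnegative }p\in H. \tag{3}$$

Suppose that no nonzero nonnegative $p\in H$ vanishes on $S$, and let $\mu\ge0$ have support $S$. By compactness, $\mu(p)\ge c\int p$ for all nonnegative $p\in H$ and some $c>0$. By the Riesz extension theorem, $\mu$ has the same data as $c\,dx+\nu$ for some $\nu\ge0$. So Proposition 2 implies Theorem 1 in this range.

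**Proof.** Fix $\eta>0$ with $(1+\eta)^3/(1+\epsilon)<1-4\eta$. Put $\theta=(1+\eta)/\rho$, $M=d^{(1/2-\eta)d}$ and $q=d^2$. By (2), $Mv$ is negligible.

Let $g$ be $K1_{\{|K|>\delta\}}$ minus its mean, and let $\kappa=K-1/m-g$. Then
$$\|g\|_1\le2v,\qquad\int\kappa=0,\qquad|\kappa|\le2\delta,\qquad\kappa*\kappa=K-1/m+O(v).$$
Define a stopped product by $F_0=1$ and
$$F_i(y)=F_{i-1}(y)+\theta B_{i-1}(y)\kappa(y-s_i),\qquad B_i=F_i1_{\{F_i\le M\}},\qquad R_i=F_i-B_i .$$
Then $0\le F_i\le2M$, and $F_i(y)$ is a martingale.

*Step 1: moments.* Take $l\le q$ points with $|K(y_j-y_{j'})|\le\delta$ for $j\ne j'$, and take $\gamma\in\{1,1+\eta\}$. Expand $\prod_j(1+\theta\kappa(y_j-s))^\gamma$ to second order and average over $s$. The linear terms vanish. The cross terms and the remainder are negligible multiples of $1/m$. So the average is at most
$$1+\big(l\gamma(\gamma-1)\theta^2/2+o(1)\big)/m,$$
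and the same bound holds for each subset of the points. Hence
$$\mathbb E\prod_jF_i(y_j)^\gamma\le2\exp\{l\gamma(\gamma-1)\theta^2\rho/2\}.$$
Since $R_i\le M^{-\eta}F_i^{1+\eta}$, our choice of $\eta$ gives
$$\mathbb E\prod_jF_i(y_j)\le2,\qquad\mathbb E\prod_jR_i(y_j)\le2d^{-\eta^2dl}.$$

From an arbitrary $q$-tuple, select such a separated subfamily greedily. Each unselected point lies in a set of volume at most $qv$, and its factor is at most $2M$. Therefore
$$\mathbb E\Big(\int K_x^2F_i\Big)^q\le2(1+2qMv)^q,\qquad \mathbb E\Big(\int|K_x|R_i\Big)^q\le2\big(\|K\|_1d^{-\eta^2d}+2qMv\big)^q .$$
With overwhelming probability, for all $i$,
$$K^2*F_i\le6\ \text{ on }X,\qquad |K|*R_i\le\delta\ \text{ on }\mathcal G. \tag{4}$$

*Step 2: a martingale estimate.* Let $\Phi_j(y)=K_y^{\otimes j}$, a unit vector, and set
$$|h|_j^2=\Big\|\int h\Phi_j\Big\|^2=\iint h(y)h(y')K(y-y')^j .$$
Fix $x\in\mathcal G$ and a number $u\ge\delta$. Let $h_i$ be adapted, with $|h_i|\le2M|K_x|$ and $|h_i|_{j+1}\le u$.

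The function $K*(h_i\Phi_j)$ has $L^2$ norm $|h_i|_{j+1}$. Removing its mean does not increase this norm, and on $H$ the supremum norm is at most the $L^2$ norm. The function $g*(h_i\Phi_j)$ has both norms at most $4Mv$. So the martingale
$$\sum_i\theta\int h_{i-1}(y)\kappa(y-s_i)\Phi_j(y)\,dy \tag{5}$$
has increments at most $2\theta u$ and total conditional variance at most $4\theta^2u^2$.

Pinelis' inequality [13] bounds the probability that a Hilbert-valued martingale ever exceeds $t$ by $2\exp\{-t^2/(2V+2bt/3)\}$, where $b$ bounds the increments and $V$ the total conditional variance. Thus (5) stays below $Cq\theta u$ with overwhelming probability. In each application we stop at the first time the hypothesis on $h_i$ fails.

*Step 3: descent.* By (4),
$$|K_xB_i|_3^2\le\Big(\int K_x^2F_i\Big)\sup(|K|^3*F_i)\le6(6\delta+2Mv).$$
Step 2 with $j=2$ shows that $|K_x(F_i-1)|_2$ is negligible. So are $|K_x|_2^2=\int K^3$ and, by (4), every $|K_xR_i|_j$. Hence $|K_xB_i|_2$ is negligible.

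Step 2 with $j=1$ now shows that $|K_x(F_i-1)|_1$ is negligible, and hence so is $|K_x(B_i-1)|_1$. Finally, Step 2 with $j=0$ and $h_i=K_x(B_i-1)$ shows that
$$K*F_k(x)-1-\theta\sum_i(K*\kappa)(x-s_i)$$
is negligible.

Here $K*\kappa=K-1/m-K*g$. The sum $\sum_i(K*g)(x-s_i)$ is centered, with terms at most $2v$ and variance at most $4v^2$, so it is negligible too. Consequently
$$\theta\sum_iK(x-s_i)=K*F_k(x)+\eta+o(1)$$
uniformly on $\mathcal G$. The error term lies in $H$, so this holds uniformly on $X$. Multiply by $p\ge0$ and integrate. Since $\int p\,(K*F_k)=\int pF_k\ge0$, we obtain (3). ∎

### 5.3 Interpolation at Random Points

Let $T$ be a Poisson process of intensity $a=a_0/(d\log d)$, with $a_0$ fixed. Put $\lambda=5ad$, so $\lambda\to0$. In this subsection the constants $C$ do not depend on $a_0$.

#### 5.3.1 Groups

Link $s,t\in T$ if $\omega(s-t)>\delta^{12}$. Call the connected components *groups*, and call a group with more than one point a *cluster*.

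If $n\le d^{1/4}$, there are no clusters with probability $1-O(mv)\to1$. In that case only singletons will be called *regular*. If $n>d^{1/4}$, call a group regular if it has at most $r$ points, at mutual distances at least $d^{-r}$. Some group is then irregular with probability at most
$$Cmv^r+m(2d^{-r})^d\le d^{-40d}.$$
From now on we condition on all groups being regular.

Let $w$ be the measure $\sum_l(a^l/l!)\,dx_1\cdots dx_l$ on regular connected sets. The groups form a Poisson process of intensity $w$, conditioned on no two being linked. This is a decreasing event. By the Harris inequality [10, Theorem 20.4], *we may bound the probability of any increasing event as if the groups were Poisson.*

Give the groups independent uniform colors from $\{1,\dots,N\}$. The same principle then applies to one color, conditionally on all the others, with intensity $w/N$.

For a group $A$, let $W_A$ be the span of the $\partial^\alpha K_s$ with $s\in A$ and $|\alpha|<2|A|$. Let $P_A$ be the projection onto it. Thus $P_Au=0$ means that $u$ vanishes to order $2|A|$ at each point of $A$. Let $D_*=\mathrm{poly}$ bound the dimensions of these spaces.

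**Lemma 2.** *Any prescribed derivatives of order less than $2|A|$ on $A$, bounded by one, are matched by an element of $W_A$ of norm poly. Consequently, each unit vector of $W_A$ is a combination of the $\partial^\alpha K_s$ with coefficients of size poly.*

**Proof.** For a singleton the generators are orthogonal, with norms bounded above and below.

For a cluster, let $\tilde D$ be the Dirichlet kernel of order $\tilde f=\lfloor f/8r^2\rfloor$, normalized by $\tilde D(0)=1$. Put $\xi=2\pi\tilde f/n$. Fix $s\in A$ and $\alpha$. For each other $t\in A$, choose a coordinate $l(t)$ in which $s$ and $t$ differ most. Multiply
$$\prod_l\Big(\frac{\sin\xi(x_l-s_l)}{\xi}\Big)^{\alpha_l}\ \prod_{t\ne s}\Big(\frac{1-\tilde D(x_{l(t)}-t_{l(t)})}{1-\tilde D(s_{l(t)}-t_{l(t)})}\Big)^{r}$$
by $\tilde D(x_l-s_l)$ in the at most $3r$ coordinates involved, and by $D(x_l-s_l)$ in all the others.

The result lies in $H$ and has norm poly. It vanishes to order $2r$ at the other points of $A$, and it equals $(x-s)^\alpha$ plus higher terms at $s$. The interpolation system is therefore triangular in $|\alpha|$, with depth at most $2r$ and entries of size poly. Solve it and project onto $W_A$. The second assertion follows by duality. ∎

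By Lemma 2 and (1), distinct groups satisfy $\|P_AP_{A'}\|\le\mathrm{poly}\cdot\delta^{12}$. Moreover
$$\int\|P_A\varphi\|^2\,dw(A)\le\lambda\|\varphi\|^2\qquad(\varphi\in H). \tag{6}$$
Indeed, singletons contribute at most $a(1+4d)\|\varphi\|^2$ by Parseval's identity, and clusters at most $\mathrm{poly}\cdot v\|\varphi\|^2$.

Define $J:H\to\bigoplus_AW_A$ by $J\varphi=(P_A\varphi)_A$, and put $G=JJ^*$.

#### 5.3.2 Two Concentration Lemmas

We use the matrix Chernoff bound [15] in its Poisson form. Suppose the summands are positive semidefinite, of dimension $D'$ and norm at most $b$. Then their sum $\Sigma$ satisfies
$$\mathbb P\{\|\Sigma\|>2\|\mathbb E\Sigma\|+bt\}\le D'e^{-t}. \tag{7}$$

Let $\mathcal S_R$ be the set of $\varphi\in H$ with $\|\varphi\|\le1$ that are combinations of at most $R$ functions $\partial^\alpha K_x$, $|\alpha|\le2r$, with coefficients at most $R$. For $R=\mathrm{poly}$ it has an $e^{-d^2}$-net of size $\exp(\mathrm{poly})$. Since $|T|\le m$ with overwhelming probability, the sums below need only be bounded on such a net.

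**Lemma 3.** *Fix any $R=\mathrm{poly}$. With overwhelming probability, for all $\varphi\in\mathcal S_R$ and $x\in X$,*
$$\sum_{\text{singletons }s}\min(\varphi(s)^2,\delta)\le(1+o(1))a,\qquad \sum_A\min(\|P_A\varphi\|^2,\delta)\le3\lambda, \tag{8}$$
$$\sum_{s\text{ in clusters}}\min(\omega(x-s)^2,\delta^2)\le\delta. \tag{9}$$
*Also, for any fixed bound of size poly on $|U|$, the columns of $G-I$ indexed by a set $U$ of groups have operator norm at most $2\sqrt\lambda$.*

**Proof.** The Poisson means are at most $a$, $\lambda$ and $C^dv$. The summands are negligible, so Bernstein's inequality for sums survives a union over $\exp(\mathrm{poly})$ net points.

For the last assertion, take a unit vector $z$ supported on $U$. Apply (8), with a larger $R$, to $J^*z$, whose norm is $1+o(1)$. The truncation is inactive outside $U$, and the block of $G-I$ on $U$ is negligible. ∎

Now put $q=d^3$, $\gamma=q^{-3}$, $N=\lceil D_*^2\gamma^{-4}\rceil$ and $\beta=1/N$. Let $J_j$ be the part of $J$ of color $j$.

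**Lemma 4.** *Let $Q$ be an orthogonal projection of $H$ determined by the colors other than $j$. With overwhelming probability, the groups of color $j$ split into classes of at most $q$ groups, such that $J_jQJ_j^*$ is within $o(1)$ in norm of its block-diagonal part.*

**Proof.** Call a pair *heavy* if $\|P_AQP_{A'}\|_{HS}>\gamma$. Let $\Lambda$ be the matrix of the off-diagonal entries that are not heavy. We take the heavy components as classes. It suffices to show that they have at most $q$ members and that $\|\Lambda\|=o(1)$. Both failures are increasing events, so we work with a Poisson process of intensity $\beta w$.

By (6), the heavy neighbors of any group have measure at most $\beta D_*/\gamma^2\le\gamma^2$. Counting spanning trees, the expected number of connected $q$-sets is at most $me^q\gamma^{2(q-1)}$. This settles the first requirement.

Next split the process at random into halves $\Pi_0,\Pi_1$. Let $J'$ be the map $J$ for $\Pi_1$. By (7), $\|J'\|^2\le2q$. For $A\in\Pi_0$, let $\Lambda_A$ be the row of $\Lambda$ with columns in $\Pi_1$. By the scalar case of (7), every such row has $\|\Lambda_A\|^2\le2q\gamma^2$. These statements hold with overwhelming probability.

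Write $\Lambda_A$ as the full row minus its heavy part. For a unit vector $z$, (6) and Cauchy–Schwarz give
$$\int\|\Lambda_Az\|^2\,\beta\,dw(A)\le2\beta\|J'\|^2+2D_*\|J'\|^2\,\frac{\beta D_*}{\gamma^2}\le Cq\gamma^2 .$$
Conditionally on $\Pi_1$, apply (7) to $\sum_{A\in\Pi_0}\Lambda_A^*\Lambda_A$, restricted to rows that obey the bound above. The $\Pi_0\times\Pi_1$ block of $\Lambda$ then has norm at most $Cq\gamma$.

Finally give each group a string of $q$ random bits. The strings are distinct with overwhelming probability. The entries whose strings first differ at a given bit form a block-diagonal compression of the bipartite matrix for that bit. Summing over bits gives $\|\Lambda\|\le Cq^2\gamma=o(1)$. ∎

#### 5.3.3 The Inverse Gram Matrix

**Proposition 3.** *Fix $R=\mathrm{poly}$. With overwhelming probability, $\|G\|\le2N$, $\|G^{-1}\|\le2N$, and*
$$\|G^{-1}J\varphi\|\le C(\sqrt\lambda+\|J\varphi\|)\qquad(\varphi\in\mathcal S_R). \tag{10}$$

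**Proof.** Enlarge $R$ so that $\mathcal S_R$ contains the unit vectors in the span of any $q$ groups. For a set $I$ of colors, let $Q_I$ project onto the orthogonal complement of their spaces. For $j\in I$ put
$$Z_j^I=J_jQ_{I\setminus j}J_j^* .$$
This matrix decreases as $I$ grows. Write $[i]=\{1,\dots,i\}$. We assume Lemma 4 for $Q_\emptyset$ and for all $Q_{[i]\setminus j}$, $j\le i\le N$. The first case gives $\|J_j\|^2\le2$, and hence $\|G\|\le2N$.

Choose $\gamma_1=1/\mathrm{poly}$ small enough that (7) survives a union over the net of $\mathcal S_R$ and over all $2^N$ sets of colors. Then, for all $I$, $j\in I$ and $\varphi\in\mathcal S_R$,
$$\sum_{A\text{ of color }j}\min(\|P_AQ_{I\setminus j}\varphi\|^2,\gamma_1^2)\le4\beta\lambda. \tag{11}$$
The rest of the argument is deterministic.

*Claim: if $Z_j^I\ge1/18$ for every $j\in I$, then (10) holds for the system of colors $I$.*

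The hypothesis makes that system's Gram matrix invertible. Let $b$ solve $Gb=J\varphi$ in it. Eliminating the other colors gives
$$Z_j^Ib_j=J_jQ_{I\setminus j}\varphi .$$
Let $U$ consist of the groups at which the minimum in (11) equals $\gamma_1^2$, and let $V$ be the rest. Then $|U|\le4\lambda/\gamma_1^2=\mathrm{poly}$. The rows in $V$ of the displayed equation give
$$\|b_{j,V}\|\le18\big(2\sqrt{\beta\lambda}+2\|b_{j,U}\|\big).$$
Summing squares over $j$ gives $\|b_V\|\le C(\sqrt\lambda+\|b_U\|)$. On the other hand, the rows in $U$ of $Gb=J\varphi$ and Lemma 3 give
$$\|b_U\|\le\|J\varphi\|+2\sqrt\lambda\,\|b\|.$$
Since $\lambda\to0$, the claim follows.

*Consequence: if the claim applies to $[i]\setminus j$, then $Z_j^{[i]}\ge1/2$.*

Take a unit vector $z$ supported on one class of color $j$, and put $\varphi=J_j^*z$. Then $\|\varphi\|=1+o(1)$. In the system $[i]\setminus j$, Lemma 3 gives $\|J\varphi\|\le2\sqrt\lambda$. So the projection of $\varphi$ onto the span of that system has squared norm
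$$\langle G^{-1}J\varphi,J\varphi\rangle\le C\lambda .$$
Every diagonal block of $Z_j^{[i]}$ is therefore at least $1-o(1)$. Lemma 4 gives the consequence.

*Induction.* Suppose $Z_j^{[i-1]}\ge1/2$ for all $j<i$. The consequence gives $Z_i^{[i]}\ge1/2$. Let $z$ be supported on the colors $[i]$, and put $t=\|J^*z\|$. Then $\|z_i\|\le\sqrt2\,t$. Removing the color $i$ leaves a function of norm at most $3t$, so $\|z_j\|\le3\sqrt2\,t$ for $j<i$.

Thus all $Z_j^{[i]}\ge1/18$. By monotonicity the claim applies to every $[i]\setminus j$, and the consequence restores the bound $1/2$.

At $i=N$ we obtain (10). We also get $\|J^*z\|^2\ge\max_j\|z_j\|^2/2$, which bounds $G^{-1}$. ∎

### 5.4 Proof of Theorem 2 for $n\le d^6$

#### 5.4.1 The Certificate

Generate $S$ by retaining each point of $T$ independently with a fixed probability $\tau\le10^{-3}$. Then $S$ is Poisson with intensity $\rho=\tau a$. The discarded points supply the centering that we need. Fix a $T$ satisfying Section 5.3, with $R=\mathrm{poly}$ large enough for the uses below.

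Call a group *chosen* if it meets $S$. Let $\tau_A\le1/10$ be the probability of this. Put $\zeta_A=1$ if $A$ is chosen, and $\zeta_A=-\tau_A/(1-\tau_A)$ otherwise. These variables are independent and centered.

For a singleton let $h_s=K_s$. For a cluster let
$$h_A(x)=1-\prod_{s\in A}\Big(1-\prod_l\tilde D(x_l-s_l)^2\Big).$$
In both cases $h_A\in H$, $|h_A|\le1$, $h_A=1$ on $A$, and
$$1-h_A\ge c\min(1,\mathrm{dist}(\cdot,A))^{2|A|}. \tag{12}$$
For a cluster we also have $|\partial^\alpha h_A(x)|\le C\sum_{s\in A}\omega(x-s)^2$ for $|\alpha|\le2r$.

Define
$$p=1-\sum_A\zeta_Ah_A+J^*G^{-1}y,\qquad y_A=\zeta_AP_A\sum_{A'\ne A}\zeta_{A'}h_{A'}.$$
Put $u_A=1-\zeta_Ah_A-p$ and $u_\emptyset=1-p$. If $A$ is chosen, then $P_Au_A=0$, so $u_A$ vanishes to order $2|A|$ on $A$.

Let $\Omega_A$ be the set where $\omega(x-s)>\delta^3$ for some $s\in A$, and let $\Omega_\emptyset$ be the remainder of $X$. By (1), these sets partition $X$, and $\Omega_A$ contains the unit balls around the points of $A$. Also by (1), within distance $2$ of $\Omega_A$ we have $\omega(x-s)\le\delta$ for all $s\in T\setminus A$. This includes the case $A=\emptyset$.

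**Lemma 5.** *Let $x$ be within distance $2$ of $\Omega_A$, with $A$ a group or empty. For unit vectors $e$, $j\le2r$ and $2\le\ell\le d^2$,*
$$\|\partial_e^ju_A(x)\|_{L^\ell(\zeta)}\le C\sqrt{\ell a}+C/d .$$
*For $A=\emptyset$, the term $J^*G^{-1}y$ contributes at most $C\sqrt{\ell a\lambda}+C/d$.*

**Proof.** Let $\varphi\in H$ represent the derivative in question at $x$. A fixed multiple of $\varphi$ lies in $\mathcal S_R$. By (8), $\|J\varphi\|\le C$, and $\|J\varphi\|\le C\sqrt\lambda$ if $A=\emptyset$. By (10), the same bounds hold for $b=G^{-1}J\varphi$.

Consider first the part of $u_A$ that is linear in $\zeta$. Clusters contribute negligibly, by (9). Singletons contribute at most $C\sqrt{\ell a}$, by (8) and Hoeffding's inequality.

The remaining part is, up to sign,
$$\sum_{B\ne B'}\zeta_B\zeta_{B'}\langle b_B,h_{B'}\rangle .$$
By decoupling [17, Theorem 6.1.1], we may replace the $\zeta_{B'}$ by an independent copy, at the cost of a factor $4$. Let $U$ be the set of groups with $\|b_B\|>d^{-4}/N$, so $|U|\le\mathrm{poly}$. There are three contributions.

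(a) *$B'$ is a cluster.* By Lemma 2 and (9), row $B$ has absolute sum at most $\mathrm{poly}\cdot\delta\|b_B\|$. Hoeffding's inequality in the $\zeta_B$ makes this part negligible.

(b) *$B'$ is a singleton and $B\in U$.* Condition on the $\zeta_B$. For a singleton $s$ outside $U$, the coefficient is the value at $s$ of $\sum_{B\in U}\zeta_Bb_B$. By (8), these values have sum of squares at most $Ca\|b\|^2$. The coefficients of singletons in $U$ are negligible. This part is therefore at most $C\sqrt{\ell a}\,\|b\|$ plus a negligible amount.

(c) *$B'$ is a singleton and $B\notin U$.* Apply (8) to each row. The coefficient matrix has Hilbert–Schmidt norm at most $C\sqrt a\,\|b\|$. Its operator norm is at most $(d^{-4}/N)\|G-I\|\le2d^{-4}$. The Hanson–Wright inequality [17, Section 6.2] bounds this part by $C\sqrt{\ell a}\,\|b\|+C\ell d^{-4}$. ∎

Take $\ell=C_1d\log d$, with $C_1$ a large absolute constant. Lemma 5 and a union over $\mathcal G$ give $\|p\|_\infty\le C(1+\sqrt{a_0})$. By Bernstein's inequality, all derivatives of the $u_A$ up to order $2r+1$ are then of size poly.

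A net in $(x,e)$ of mesh $1/\mathrm{poly}$ has size $\exp(O(d\log d))$. A second union bound therefore gives, with probability at least $1-d^{-40d}$,
$$|\partial_e^ju_A|\le C\sqrt{a_0}\quad\text{within distance 1 of }\Omega_A,\qquad j\le2r. \tag{13}$$

#### 5.4.2 Part (1)

Take $\tau=10^{-3}$, and let $a_0$ be a small absolute constant. By (13), $p\ge1/2$ on $\Omega_\emptyset$ and on every unchosen $\Omega_A$. On a chosen $\Omega_A$, Taylor's theorem with (12) and (13) gives
$$p\ge c\min(1,\mathrm{dist}(\cdot,A))^{2|A|}.$$
Also, $p$ vanishes on $S$.

We record a quantitative consequence. Let $\varphi$ be smooth, with all partial derivatives up to order $2r$ bounded by one. By Lemma 2 and Proposition 3, some $g\in H$ with $\|g\|\le\mathrm{poly}\cdot\sqrt m$ agrees with $\varphi$ to order $2|A|$ on every group $A$. Hence $|\varphi-g|\le\mathrm{poly}\cdot\sqrt m\;p$.

If $\sigma$ is nonnegative off $S$, it follows that $|\sigma(\varphi)|\le|\sigma(g)|+\mathrm{poly}\cdot\sqrt m\,\sigma(p)$. Write $\hat\sigma(j)=\int e^{-2\pi ij\cdot x/n}d\sigma$. Since $\|p\|\le C\sqrt m$, we get
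$$|\sigma(\varphi)|\le m^2\,\|\varphi\|_{C^{2r}}\max_{|j|_\infty\le f}|\hat\sigma(j)|. \tag{14}$$
In particular $S$ admits superresolution. The failure probability is $o(1)$. If $n>d^{1/4}$, it is at most $d^{-30d}$.

#### 5.4.3 Part (2)

Now $m=d^{o(d)}$ and all groups are singletons. Take $\rho=(1-\epsilon)/(d\log d)$. Fix $\tau,\eta>0$ so small that $(1-3\eta)^2(1-\tau)>1-\epsilon$.

By (13), the functions $u_A$ have bounded Lipschitz constants near their sets $\Omega_A$. An excess at one point therefore persists, slightly reduced, on a ball of fixed radius. Such a ball has volume at least $c^dd^{-d/2}$. We compare this with the expected volume of the set where an excess occurs.

*Away from $T$.* Within distance $1$ of $\Omega_\emptyset$, the terms of $\sum_s\zeta_sK(x-s)$ are at most $\delta$. By (8), the variance is at most $(1+o(1))\rho/(1-\tau)$. Bernstein's inequality for sums shows that the sum exceeds $1-3\eta$ with probability at most $d^{-(1/2+c)d}$.

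Since $\lambda\to0$, Lemma 5 shows that the quadratic term exceeds $\eta$ in modulus with probability at most $d^{-d}$. The expected volume where $u_\emptyset>1-2\eta$ is thus at most $2md^{-(1/2+c)d}$. This is $o(c^dd^{-d/2})$. With probability tending to one, $p\ge\eta$ on $\Omega_\emptyset$.

*Near $T$.* Fix $\eta'>0$. By (1), the unit neighborhoods of the sets $\Omega_s$ have total volume at most $mv$. By Lemma 5, at each of their points $|u_s|>\eta'/2$ has probability at most $d^{-c'd}$. Again $mv\,d^{-c'd}=o(c^dd^{-d/2})$. So with probability tending to one, $|u_s|\le\eta'$ on every $\Omega_s$.

For unchosen $s$, this makes $p$ positive on $\Omega_s$. For chosen $s$, the function $u_s$ vanishes to second order at $s$, and its third derivatives are bounded by (13). Taylor's theorem along rays gives, for any $t\le1$,
$$|u_s(x)|\le C(\eta'/t^2+t)\min(1,|x-s|^2),\qquad x\in\Omega_s,$$
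where $C$ may depend on $a_0$. Choose $t$ small, and then $\eta'$ small. By (12), $p>0$ on $\Omega_s\setminus\{s\}$.

Thus $p\ge0$, with zero set exactly $S$. A measure that annihilates $H$ and is nonnegative off $S$ must be supported on $S$. It vanishes because $G$ is invertible. ∎

### 5.5 Large Cutoffs

Let $n>d^6$, and let $S$ be Poisson. We apply the preceding results in boxes of side about $d^5$, and repair the rare bad boxes with a little bandwidth.

Let $L$ be the least odd integer above $d^5$. Put $L_\pm=(1+d^{-2})^{\pm1}L$ and $f'=\lfloor n/7d^2\rfloor$. For $z\in(\mathbb Z/n\mathbb Z)^d$, view the box of side $L_\pm$ centered at $z$ as a torus with cutoff $(L-1)/2$. Rescaling it to side $L$ changes the intensity by a factor $1+o(1)$.

Extend all functions and measures on $X$ periodically to $\mathbb R^d$. Define
$$\phi(x)=\prod_l\Big(\frac{\sin(x_l/d^4)}{x_l/d^4}\Big)^{2d^2}.$$
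This function is nonnegative, is at least $1/2$ on $[-1,1]^d$, and has spectrum in $[-2d^{-2},2d^{-2}]^d$. The sum of its $C^{2r}$ norms over the unit cells not contained in $[-L/5,L/5]^d$ is at most $e^{-d^2}$.

#### 5.5.1 Completion of Theorem 2(1)

Use boxes of side $L_+$. Call a box *bad* if its points fail (14), after rescaling. This has probability at most $d^{-30d}$. Let $S'$ consist of all points of $S$ lying in a bad box. By Cauchy–Schwarz, $\mathbb E|S'|\le md^{-9d}$. By Markov's inequality, with probability tending to one,
$$|S'|<m(8d^2)^{-d}\le(f'-d+1)^d. \tag{15}$$

Let $\sigma$ annihilate $H$ and be nonnegative off $S$. Let $g\ge0$ have order $f'$ and vanish on $S'$. Then $\sigma'=g\sigma$ is nonnegative off $S\setminus S'$, and has no spectrum in $|\xi|_\infty\le\pi-d^{-2}$.

Let $\|\sigma'\|_*$ be the supremum of $|\sigma'(\psi)|$ over functions $\psi$ of $C^{2r}$ norm at most one, supported in some cube $z+[-1,1]^d$. This supremum is finite.

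Fix $z$ and translate it to the origin. Choose a smooth nonnegative cutoff $\chi$, with bounded derivatives, supported inside the box and equal to one on $[-L/4,L/4]^d$. Inequality (14) applies to $\chi\phi\sigma'$ on the small torus. For a good box this holds by definition. For a bad box it holds because the measure is then nonnegative.

For an observed frequency $\xi$ of the small torus, the spectrum of $\phi e^{-i\xi\cdot x}$ lies within $\pi/(1+d^{-2})+2d^{-2}<\pi-d^{-2}$. Hence $\sigma'(\phi e^{-i\xi\cdot x})=0$. A partition of unity into unit cells now gives
$$|\sigma'(\chi\phi e^{-i\xi\cdot x})|=|\sigma'((1-\chi)\phi e^{-i\xi\cdot x})|\le C^de^{-d^2}\|\sigma'\|_* .$$
Apply (14) with test function $\psi/\phi$, and take the supremum over $z$ and $\psi$:
$$\|\sigma'\|_*\le C^dL^{2d}e^{-d^2}\|\sigma'\|_* .$$
For large $d$ this forces $g\sigma=0$. By (15) and Lemma 1, $\sigma$ is supported on $S'$. Applying Lemma 1 to each $S'\setminus\{s\}$ gives $\sigma=0$.

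#### 5.5.2 Completion of Theorem 1

Use boxes of side $L_-$. Call a box *bad* if its points fail (3) after rescaling, or if there are more than $L^d$ of them. This has probability at most $e^{-cd^2}$.

In each bad box add its equispaced grid of $L^d$ points, which satisfies (3) by exact quadrature. Let $S'$ be the set of added points. Then $\mathbb E|S'|\le mL^de^{-cd^2}$, so (15) holds with probability tending to one.

Suppose a nonzero $p\ge0$ in $H$ vanishes on $S$. By linear algebra, some nonzero squared modulus $g$ of order $f'$ vanishes on $S'$. Normalize $pg$ to have maximum one, and translate a lattice point nearest to a maximizer to the origin.

Let $\tilde p$ be the periodization of $\phi pg$ with period $L_-$. Its spectrum lies within $\pi+3d^{-2}<\pi(1+d^{-2})$. So $\tilde p$ is a nonnegative polynomial of the allowed order on the small torus.

By Bernstein's inequality, $pg\ge1/2$ on a cube of side $c/d$. Hence $\int\tilde p\ge(Cd)^{-d}$. At each point of $S\cup S'$ in the box, only the distant translates contribute to $\tilde p$, and there $\tilde p\le e^{-d^2}$. Applying (3), to the sample or to the added grid, gives
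$$L^de^{-d^2}\ge d^{-3}(Cd)^{-d}.$$
This is false for large $d$. So no such $p$ exists, and the argument following Proposition 2 gives the theorem.

#### 5.5.3 Fixed Dimension

In both arguments, $|S'|$ is bounded by a sum over $z$ of $m$ identically distributed variables. They have finite variance and a finite range of dependence. The expectation bounds above are in fact bounds for these sums.

For fixed large $d$, Chebyshev's inequality therefore shows that (15) holds with probability tending to one as $f\to\infty$. This proves the remaining assertions of Theorems 1 and 2. ∎

## References

[1] G. Blekherman. There are significantly more nonnegative polynomials than sums of squares. *Israel J. Math.* **153** (2006).

[2] E.J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** (2014).

[3] N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22** (2017).

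[4] D.L. Donoho, I.M. Johnstone, J.C. Hoch and A.S. Stern. Maximum entropy and the nearly black object. Technical Report 213, Department of Statistics, U.C. Berkeley; *J. Roy. Statist. Soc. B* **54** (1992).

[5] D.L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22** (2009).

[6] A. Eftekhari, T. Bendory and G. Tang. Stable super-resolution of images: a theoretical study. arXiv:1805.09513.

[7] T. Jiang, N.D. Sidiropoulos and J.M.F. ten Berge. Almost-sure identifiability of multidimensional harmonic retrieval. *IEEE Trans. Signal Process.* **49** (2001).

[8] S. Kunis, D. Nagel and A. Strotmann. Multivariate Vandermonde matrices with separated nodes on the unit circle are stable. arXiv:2103.08167.

[9] S. Kunis, T. Peter, T. Römer and U. von der Ohe. A multivariate generalization of Prony's method. arXiv:1506.00450.

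[10] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press (2017).

[11] V.I. Morgenshtern and E.J. Candès. Super-resolution of positive sources: the discrete setup. arXiv:1504.00717.

[12] A. Nordio, C.-F. Chiasserini and E. Viterbo. Reconstruction of multidimensional signals from irregular noisy samples. *IEEE Trans. Signal Process.* **56** (2008).

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** (1994).

[14] G. Tang, B.N. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. *IEEE Trans. Inform. Theory* **59** (2013).

[15] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012).

[16] J.A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris* **346** (2008).

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).
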